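\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Follow the Smallest Layer: A Short Proof that\\
Reparameterized Steepest Descent is a Mirror Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why does steepest descent on a product of weights become a mirror flow for the
product? \citet{jacobs2026never} established this for deep diagonal networks,
and showed that the potential is a Legendre and Bregman function up to a
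critical depth. We give a short proof of their theorem by one-variable
calculus. The smallest layer obeys a scalar equation whose variables separate,
and the separated equation is already the mirror flow. This yields the mirror
map in parametric form at every depth. Each of the two properties of the
potential then reduces to integrating a power of one variable, which also
determines exactly when it holds.
\end{abstract}

\section{Introduction}

Writing a parameter as a product $x=w_1\odot\dots\odot w_L$ changes the path
that an optimizer takes. For gradient flow (GF), the change is described by a
convex potential $R$: the product follows the mirror flow of $R$
\citep{woodworth2020kernel,li2022implicit}.
\citet[Theorem~4.8]{jacobs2026never} carry this description over to steepest
descent in the $L_p$ norm. In terms of the dual exponent $q$, this family
contains GF at $q=2$ and sign gradient flow (SignGF) at $q=1$. Their theorem
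says that a $\lambda$-balanced initialization with $\lambda>0$ leads to a
separable steepest mirror flow, that $R$ is Legendre and Bregman if
$q(L-1)/L\le1$, and that its Hessian is $(4|x|^q+\lambda^2)^{-1/2}$ at depth
two. Their conclusions on saddle escape and stability rest on it.

The known proof starts from the metric. It computes the equation for $x$,
eliminates the weights with a balance law and the implicit function theorem,
and obtains $R$ through its implicitly defined Hessian. The Legendre property
is derived from a growth estimate for this Hessian. For the Bregman property,
a parity argument identifies the domain of the convex conjugate, after which a
duality theorem of \citet{alvarez2004hessian} is applied.

\emph{Can the mirror map be read off from the weights directly?} It can. By the
balance law, the smallest weight $u$ determines the product $P(u)$ of the
remaining ones, and its equation of motion is
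\[
  \frac{du}{P(u)^{q-1}}=-\sign(\nabla f(x))\,|\nabla f(x)|^{q-1}\,dt,
  \qquad x=uP(u).
\]
The right-hand side is that of the steepest mirror flow, so the mirror map is a
primitive of the left-hand side. The equation for $x$ is never needed.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A direct construction.} We obtain the mirror flow by separating
variables. From the original argument we retain the balance law, which we
reprove in one line, and the inversion of an increasing scalar function.
\item \textbf{One test for both properties.} The convergence test for
$\int^\infty u^{s-1}du$ replaces the Hessian estimate, the parity argument, the
convex conjugate and the duality theorem.
\item \textbf{A stronger statement from the same proof.} The test gives the
exact range of both properties, and the layers need not have equal gaps.
\end{itemize}

\section{Related work}

\paragraph{Mirror flow and reparameterizations}
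For GF, it is a familiar idea that the time integral of the gradient serves as
the dual variable \citep{gunasekar2017implicit,woodworth2020kernel}. General
correspondences between reparameterizations and mirror flows are due to
\citet{amid2020reparameterizing} and \citet{li2022implicit}. Two works on $q=2$
are closest to our argument. \citet{yun2021unifying} start one layer at zero
and build the potential from the solution of an auxiliary planar ODE. Up to
scaling, our function $\Theta$ is the time parameter of that ODE.
\citet{labarriere2024optimization} allow any initialization with a unique
smallest layer in each coordinate, and they derive the scalar equation for that
layer. Lacking a closed-form solution for $L>2$, they turn to the theorem of
\citet{li2022implicit} and ask for an explicit description of the potential.
We use the $L_p$ version of their scalar equation, and observe that it only has
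to be separated, not solved.

\paragraph{Steepest descent}
\citet{wang2024mirror} give a mirror interpretation of smoothed sign descent on
two-layer diagonal networks. The theorem for general $q$ and $L$ is due to
\citet{jacobs2026never}, and theirs is the only earlier proof that we know.
In a study of noisy sign dynamics, \citet{jacobs2026parallel} write the
potential in closed form for $q=1$ and $L=2$. They also proceed through the
metric, and at higher depth they use the geometry of \citet{jacobs2026never}.

\paragraph{Conservation laws}
GF preserves differences of squared weights
\citep{saxe2014exact,du2018algorithmic}. The version with $q$-th powers is
Lemma~4.5 of \citet{jacobs2026never}, and Eq.~(\ref{eq:balance}) below is a
compact form of their computation.

\section{Background: steepest flows and mirror potentials}
\label{sec:background}

Fix $f\in C^1(\R^n,\R)$, a depth $L\ge2$ and $q\in[1,\infty)$, and let
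$\frac1p+\frac1q=1$. Put $\varphi(s)=\sign(s)|s|^{q-1}$ with $\varphi(0)=0$.
Scalar functions and products act entrywise on vectors. We have
$\varphi(ab)=\varphi(a)\varphi(b)$, and every absolutely continuous $z_t$
satisfies $d|z_t|^q=q\varphi(z_t)\,dz_t$ almost everywhere (a.e.). This chain
rule includes $q=1$, because the derivative of an absolutely continuous
function vanishes a.e.\ on its zero set.

\paragraph{Deep diagonal reparameterizations}
Let $x=\prod_{i=1}^Lw_i$ with $w_i\in\R^n$. The $L_p$ steepest flow without
weight decay is $dw_{i,t}=-\varphi(\nabla_{w_i}f(x_t))\,dt$, that is,
\begin{equation}\label{eq:flow}
  dw_{i,t}=\varphi\Big(\prod_{j\ne i}w_{j,t}\Big)\odot v_t\,dt,
  \qquad v_t=-\varphi(\nabla f(x_t)).
\end{equation}
A \emph{solution} is any locally absolutely continuous curve on an interval
$[0,T)$ that satisfies Eq.~(\ref{eq:flow}) a.e. Uniqueness is not assumed. To
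include sliding motion for $q=1$, we also allow the $k$-th entry of $v_t$ to
take any measurable choice of values in $[-1,1]$ while $\partial_kf(x_t)=0$.
The mirror flow is then understood with the same choice.

\begin{definition}[\citealp{jacobs2026never}]\label{def:balance}
The initialization is \emph{$\lambda$-$L_p$-balanced with respect to $w_1$} if
$|w_{j,0}|^q-|w_{1,0}|^q=\lambda\mathbf 1_n$ for $j=2,\dots,L$.
\end{definition}

\paragraph{Legendre and Bregman functions}
For $\lambda>0$ our potentials are finite on $\R^n$, so we state the
definitions for this domain. We write
$D_R(a,y)=R(a)-R(y)-\langle\nabla R(y),a-y\rangle$.

\begin{definition}\label{def:potentials}
Let $R\in C^1(\R^n,\R)$ be strictly convex. It is a \emph{Legendre function} if
$\|\nabla R(y)\|\to\infty$ as $\|y\|\to\infty$. It is a \emph{Bregman function}
if, for every $a\in\R^n$, the sublevel sets of $D_R(a,\cdot)$ are bounded and
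$D_R(a,y)\to0$ as $y\to a$.
\end{definition}

The usual Legendre condition concerns only the boundary of the domain and is
void on $\R^n$. The proof of \citet{jacobs2026never} counts infinity as part of
the boundary, and Definition~\ref{def:potentials} adopts this more demanding
reading. The last Bregman condition is automatic by continuity.

\section{Theory: the mirror map by separation of variables}
\label{sec:theory}

\paragraph{The potential}
For $\lambda>0$ and $u\in\R$, set
\begin{equation}\label{eq:chart}
  P(u)=(\lambda+|u|^q)^{(L-1)/q},\qquad
  X(u)=uP(u),\qquad
  \Theta(u)=\int_0^uP(s)^{1-q}\,ds .
\end{equation}
The derivative $X'(u)=P(u)(\lambda+L|u|^q)/(\lambda+|u|^q)$ is continuous and
at least $P(0)>0$, so $X$ is a $C^1$ diffeomorphism of $\R$. Define
\begin{equation}\label{eq:potential}
  R(x)=\sum_{k=1}^n r(x_k),\qquad\text{where}\qquad
  r'(X(u))=\Theta(u),\quad r(0)=0 .
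\end{equation}
Since $r''(X(u))=\Theta'(u)/X'(u)>0$, the function $R$ is $C^2$ and strictly
convex. It is separable and depends only on $q$, $L$ and the balance $\lambda$.

\paragraph{The mirror flow}
The following statement is Theorem~4.8 of \citet{jacobs2026never}, with the
sufficient condition in (b) sharpened to two equivalences.

\begin{theorem}\label{thm:main}
Let the initialization be $\lambda$-$L_p$-balanced with respect to $w_1$, where
$\lambda>0$, and let $m=q\frac{L-1}{L}$.
\begin{itemize}
\item[(a)] Every solution of Eq.~(\ref{eq:flow}) satisfies, almost everywhere,
\[
  d\nabla R(x_t)=v_t\,dt
  =-\sign(\nabla f(x_t))\odot|\nabla f(x_t)|^{q-1}\,dt .
\]
\item[(b)] $R$ is Legendre if and only if $m\le1$, and Bregman if and only if
$m\le2$. In particular, it is both when $m\le1$.
\item[(c)] If $L=2$, then $\nabla^2R(x)$ is diagonal with entries
$(4|x_k|^q+\lambda^2)^{-1/2}$.
\end{itemize}
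\end{theorem}

\begin{proof}
(a) Fix a coordinate and omit its index. By Eq.~(\ref{eq:flow}),
\begin{equation}\label{eq:balance}
  d|w_{i,t}|^q=q\varphi(w_{i,t})\,dw_{i,t}=q\varphi(x_t)\,v_t\,dt .
\end{equation}
This does not depend on $i$, so $|w_{j,t}|^q=\lambda+|w_{1,t}|^q$ for all $t$
and all $j\ge2$. Hence $w_{2,t}\cdots w_{L,t}$ has absolute value
$P(w_{1,t})>0$, and by continuity it has a constant sign $\sigma$. For
$u_t=\sigma w_{1,t}$ we get $x_t=X(u_t)$, and Eq.~(\ref{eq:flow}) with $i=1$
reads $du_t=P(u_t)^{q-1}v_t\,dt$. Therefore
\[
  d\,r'(x_t)=d\,\Theta(u_t)=P(u_t)^{1-q}\,du_t=v_t\,dt .
\]

(b) We have $\partial_yD_r(a,y)=(y-a)r''(y)$, and $P(u)\sim|u|^{L-1}$ as
$|u|\to\infty$. Thus, for every $a\in\R$,
\begin{equation}\label{eq:tails}
\begin{aligned}
  \frac{d}{du}\,r'(X(u))&=\Theta'(u)\sim|u|^{L(1-m)-1},\\
  \frac{d}{du}\,D_r(a,X(u))&=(X(u)-a)\,\Theta'(u)\sim\sign(u)\,|u|^{L(2-m)-1}.
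\end{aligned}
\end{equation}
The integral $\int_1^\infty u^{s-1}du$ diverges exactly when $s\ge0$. So, as
$|y|\to\infty$, we have $|r'(y)|\to\infty$ if and only if $m\le1$, and
$D_r(a,y)\to\infty$ if and only if $m\le2$. The claim follows, since
$\|\nabla R(y)\|^2=\sum_kr'(y_k)^2$ and $D_R(a,y)=\sum_kD_r(a_k,y_k)$ are sums
of nonnegative terms.

(c) For $L=2$ and $x=X(u)$ we have $|x|^q=|u|^q(\lambda+|u|^q)$, so
\[
  1/r''(x)=X'(u)/\Theta'(u)=\lambda+2|u|^q=\sqrt{\lambda^2+4|x|^q}.\qedhere
\]
\end{proof}

This completes the proof of the theorem. The rest of the paper illustrates it
and discusses its scope.

\begin{example}[SignGF]
For $q=1$ we have $\Theta(u)=u$, and so $\nabla R(x_t)=\sigma\odot w_{1,t}$. At
every depth, the dual variable of SignGF is the smallest layer itself, up to
fixed signs.
\end{example}

\begin{example}[GF]
For $q=2$ and $a=0$, the second derivative in Eq.~(\ref{eq:tails}) equals $u$.
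Hence $D_R(0,x_t)=\frac12\|w_{1,t}\|_2^2$ at every depth. For $L=2$ we recover
the hyperbolic entropy, with
$r'(x)=\frac12\operatorname{arcsinh}(2x/\lambda)$.
\end{example}

For $q\in[1,2]$ we always have $m<2$, so $R$ is Bregman at every depth when
$\lambda>0$. For such $\lambda$, the depth restriction in Corollary~4.14 of
\citet{jacobs2026never} should therefore be read as a statement about the
Legendre property: it is the divergence of $\nabla R$ that fails when $m>1$.

\begin{remark}[Unequal gaps]\label{rem:gaps}
Suppose that $|w_{j,0}|^q-|w_{1,0}|^q=\lambda_j>0$ for $j\ge2$ in a given
coordinate. Take
\[
  P(u)=\prod_{j=2}^L(\lambda_j+|u|^q)^{1/q},\qquad\text{so that}\qquad
  X'(u)=P(u)\Big(1+\sum_{j=2}^L\frac{|u|^q}{\lambda_j+|u|^q}\Big)\ge P(0).
\]
The proofs of (a) and (b) are unchanged. The gaps and the choice of the layer
called $w_1$ may vary with the coordinate, so every initialization with a
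unique smallest layer in each coordinate is covered. For $q=2$,
Eq.~(\ref{eq:potential}) then describes in parametric form the potential that
\citet{labarriere2024optimization} ask for.
\end{remark}

\begin{remark}[Degenerate cases]
\citet{jacobs2026never} compute with absolutely continuous curves that satisfy
Eq.~(\ref{eq:flow}) a.e., and Theorem~\ref{thm:main} covers all of these. They
also mention Filippov solutions, which are the same curves when $q>1$. For
$q=1$, Appendix~\ref{app:filippov} shows that a Filippov solution is covered
unless some $x_k$ and $\partial_kf$ vanish together for a positive amount of
time, in which case the conclusion can be false. Finally, the restatement of
the theorem in their appendix admits $\lambda=0$. Appendix~\ref{app:zero}
treats this case by the same substitution, with a necessary proviso at $x_k=0$.
\end{remark}

\section{Discussion}

The metric of a deep diagonal network is an implicit function of $x$, whereas
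the primal and the dual variable are both explicit functions of the smallest
layer. Working in that layer makes the mirror flow an instance of the chain
rule, and the critical depth appears as the point where one integral begins to
converge. The argument relies on $\varphi$ being multiplicative. It does not
apply to products of full matrices, for which this fails when $q\ne2$.

\begin{thebibliography}{99}

\bibitem[Alvarez et~al.(2004)]{alvarez2004hessian}
F.~Alvarez, J.~Bolte, and O.~Brahic.
Hessian Riemannian gradient flows in convex programming.
\emph{SIAM Journal on Control and Optimization}, 43(2):477--501, 2004.

\bibitem[Amid and Warmuth(2020)]{amid2020reparameterizing}
E.~Amid and M.~K. Warmuth.
Reparameterizing mirror descent as gradient descent.
In \emph{NeurIPS}, 2020.

\bibitem[Du et~al.(2018)]{du2018algorithmic}
S.~S. Du, W.~Hu, and J.~D. Lee.
Algorithmic regularization in learning deep homogeneous models: Layers are
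automatically balanced.
In \emph{NeurIPS}, 2018.

\bibitem[Filippov(1988)]{filippov1988}
A.~F. Filippov.
\emph{Differential Equations with Discontinuous Righthand Sides}.
Kluwer, 1988.

\bibitem[Gunasekar et~al.(2017)]{gunasekar2017implicit}
S.~Gunasekar, B.~Woodworth, S.~Bhojanapalli, B.~Neyshabur, and N.~Srebro.
Implicit regularization in matrix factorization.
In \emph{NeurIPS}, 2017.

\bibitem[Jacobs and Burkholz(2026)]{jacobs2026parallel}
T.~Jacobs and R.~Burkholz.
From parallel to sequential: Small-batch noise restores simplicity bias of
Muon.
arXiv:2610.16868, 2026.

\bibitem[Jacobs et~al.(2026)]{jacobs2026never}
T.~Jacobs, C.~Zhou, and R.~Burkholz.
Never saddle for reparameterized steepest descent as mirror flow.
In \emph{ICLR}, 2026. arXiv:2603.02064.

\bibitem[Labarri\`ere et~al.(2024)]{labarriere2024optimization}
H.~Labarri\`ere, C.~Molinari, L.~Rosasco, C.~Vega, and S.~Villa.
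Optimization insights into deep diagonal linear networks.
arXiv:2412.16765, 2024.

\bibitem[Li et~al.(2022)]{li2022implicit}
Z.~Li, T.~Wang, J.~D. Lee, and S.~Arora.
Implicit bias of gradient descent on reparametrized models: On equivalence to
mirror descent.
In \emph{NeurIPS}, 2022.

\bibitem[Saxe et~al.(2014)]{saxe2014exact}
A.~M. Saxe, J.~L. McClelland, and S.~Ganguli.
Exact solutions to the nonlinear dynamics of learning in deep linear neural
networks.
In \emph{ICLR}, 2014.

\bibitem[Wang and Klabjan(2024)]{wang2024mirror}
S.~Wang and D.~Klabjan.
A mirror descent perspective of smoothed sign descent.
arXiv:2410.14158, 2024.

\bibitem[Woodworth et~al.(2020)]{woodworth2020kernel}
B.~Woodworth, S.~Gunasekar, J.~D. Lee, E.~Moroshko, P.~Savarese, I.~Golan,
D.~Soudry, and N.~Srebro.
Kernel and rich regimes in overparametrized models.
In \emph{COLT}, 2020.

\bibitem[Yun et~al.(2021)]{yun2021unifying}
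C.~Yun, S.~Krishnan, and H.~Mobahi.
A unifying view on implicit bias in training linear neural networks.
In \emph{ICLR}, 2021. arXiv:2010.02501.

\end{thebibliography}

\appendix

\section{Filippov solutions of SignGF}\label{app:filippov}

Let $F(w)=-\varphi(\nabla_wf(x))$ be the vector field of the weights. A
\emph{Filippov solution} \citep{filippov1988} is a locally absolutely
continuous curve such that, for a.e.\ $t$, the velocity $\dot w_t$ lies in the
closed convex hull of $F(U\setminus N)$ for every neighborhood $U$ of $w_t$ and
every null set $N$. For $q>1$ the field is continuous, and this just says
$\dot w_t=F(w_t)$. It remains to consider $q=1$.

\begin{lemma}\label{lem:filippov}
Let $q=1$ and let $w_t$ be a Filippov solution on $[0,T)$. Suppose that
coordinate $k$ starts $\lambda$-$L_\infty$-balanced with $\lambda>0$, and that
$Z=\{t: x_{t,k}=0\text{ and }\partial_kf(x_t)=0\}$ is a null set. Then this
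coordinate satisfies Eq.~(\ref{eq:flow}) in the sense of
Section~\ref{sec:background}, and Theorem~\ref{thm:main}(a) holds for it.
\end{lemma}

\begin{proof}
Omit the index $k$ on the weights. Let $[0,\tau)$ be the largest interval on
which $w_2\cdots w_L\ne0$, let $\sigma$ be the sign of this product, and put
$v=\sigma\dot w_1$ there. Near the trajectory, $F_1=-\sigma\sign(\partial_kf)$.
Hence $v\in[-1,1]$, with $v=-\sign(\partial_kf)$ whenever $\partial_kf\ne0$.

At almost every time with $w_1=0$ we have $\dot w_1=0$, hence $v=0$, hence
$t\in Z$. So $w_1\ne0$ a.e. At a time with $w_1\ne0$, the signs
$s_i=\sign(\prod_{j\ne i}w_j)$ are constant in a neighborhood of $w_t$. On that
neighborhood, $(F_1,\dots,F_L)$ takes values in the line spanned by
$(s_1,\dots,s_L)$. The velocity lies on the same line, and $s_1=\sigma$ gives
$\dot w_i=s_iv$. This is Eq.~(\ref{eq:flow}) on $[0,\tau)$. By
Eq.~(\ref{eq:balance}), $|w_j|\ge\lambda$ on this interval for $j\ge2$, so
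$\tau=T$ by continuity. The proof of Theorem~\ref{thm:main}(a) treats each
coordinate separately, so it applies.
\end{proof}

The assumption on $Z$ cannot be removed. In the next example, every global
Filippov solution violates the mirror flow.

\begin{example}
Let $q=1$, $L=n=2$ and
\[
  f(x,y)=\tfrac12x^2-x\,h(y)-y,\qquad h(y)=\max(y-3,0)^2 .
\]
Write $x=ab$ and $y=cd$, and start from $(a,b)=(c,d)=(0,2)$, so that
$\lambda=2$. A bounded measurable field has a Filippov solution on $[0,\infty)$
from every initial point \citep{filippov1988}. Take any of them. Each weight
moves with speed at most one.

Whenever $x<0$, we have $\partial_xf<0$ and $\dot x=|a|+|b|>0$. Thus $x\ge0$ at
all times, and so $\partial_yf\le-1$. Lemma~\ref{lem:filippov} applies to the
second coordinate and gives $(c,d)=(t,2+t)$. In particular, $y=t(2+t)$ crosses
$3$ at $t=1$.

For $t<1$ we have $b>0$ and $h=0$ near the trajectory. There the field for
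$(a,b)$ is $(-\sign(a),-1)$ outside the null set $\{a=0\}$. Hence $|a|$ cannot
increase and $\dot b=-1$, so $(a,b)=(0,1)$ at $t=1$. The gap has dropped from
$2$ to $1$.

For $t>1$ we have $h(y)>0$, so $x$ and $\partial_xf=x-h(y)$ never vanish
together. Lemma~\ref{lem:filippov} and Theorem~\ref{thm:main}(c), applied from
time $1$ with gap $1$, give $\dot x=\sqrt{4x+1}\,v$. Since $x\le t(2+t)$ while
$h(y)\sim t^4$, we eventually have $\partial_xf<0$ and $v=1$. The mirror flow
for $\lambda=2$ would require $\dot x=\sqrt{4x+4}$ instead.
\end{example}

\section{Exactly balanced initialization}\label{app:zero}

Let $\lambda=0$, and fix a solution of Eq.~(\ref{eq:flow}) and a coordinate.
Up to linear terms, the potentials below are those of
\citet[Lemma~4.13]{jacobs2026never}. On a closed half-line, the Legendre
condition also requires $|r'|\to\infty$ at the endpoint, and the second
argument of $D_r$ ranges over the interior.

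\begin{lemma}
If $r''(x)=1/(L|x|^m)$ for $x\ne0$, then $d\,r'(x_t)=v_t\,dt$ a.e.\ on
$\{t:x_t\ne0\}$. Moreover:
\begin{itemize}
\item If $m\ge1$ and $x_0\ne0$, then $x_t$ never vanishes, so the mirror flow
holds throughout. For $m=1$, the potential $r(x)=(|x|\log|x|-|x|)/L$ is
Legendre and Bregman on the closed half-line containing $x_0$.
\item If $m<1$, then $r(x)=|x|^{2-m}/(L(1-m)(2-m))$ is Legendre and Bregman on
$\R$. The mirror flow holds throughout if and only if $v_t=0$ a.e.\ on
$\{t:x_t=0\}$.
\end{itemize}
\end{lemma}

\begin{proof}
By Eq.~(\ref{eq:balance}), all layers have the same absolute value. On an
interval where $x_t\ne0$, their signs are constant. The proof of
Theorem~\ref{thm:main}(a) applies there with $P(u)=|u|^{L-1}$ and with any
primitive $\Theta$ of $P^{1-q}$ on the relevant half-line. Since
$\Theta'/X'=1/(L|X|^m)$, the first claim follows.

If $m\ge1$, then $|r'(x)|\to\infty$ as $x\to0$. But
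$r'(x_t)=r'(x_0)+\int_0^tv_s\,ds$ would stay bounded up to a first zero of
$x_t$, so there is none. For $m=1$, the derivative $r'(x)=\sign(x)\log|x|/L$
diverges at both ends of the half-line, and
$D_r(a,y)=(|a|\log|a/y|-|a|+|y|)/L$ tends to $\infty$ as $|y|\to\infty$ and to
$0$ as $y\to a$. Here $0\log0=0$.

If $m<1$, then $r$ is $C^1$ and strictly convex on $\R$, and
Eq.~(\ref{eq:tails}) gives both properties as before. The function $r'(x_t)$ is
continuous and vanishes where $x_t=0$. On each remaining interval it is a
primitive of $v_t$, which is bounded on compact subsets of $[0,T)$. It is
therefore locally Lipschitz, with derivative $v_t\mathbf 1_{\{x_t\ne0\}}$ a.e.
\end{proof}

A proviso at zero is unavoidable: the constant curve $w_t=0$ solves
Eq.~(\ref{eq:flow}), and it satisfies no steepest mirror flow when
$\nabla f(0)\ne0$.

\end{document}
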